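# Quadratic Lower Bounds for Useful Empowerment Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning agent needs empowerment at many states. In a Markovian environment with $m$ transitions and a short horizon, one state takes nearly linear time, so the whole landscape takes nearly quadratic time. Warm starts, Bellman-like recursions and learned estimators all try to share this work between states. We show that such sharing fails in general, even for very rough approximations. For every $\eta>0$ we construct environments in which almost every state has one of two known empowerment values, $(\log m)^{1-\eta}$ bits apart. Unconditionally, a message-passing algorithm needs $m^{1-o(1)}$ sweeps to guess these values better than chance. An arbitrary algorithm needs $m^{2-o(1)}$ time, unless satisfiability of polynomial-size, polylogarithmic-depth circuits can be decided exponentially faster than by exhaustive search. The same time bound holds for small mean absolute error, for any constant positive Kendall correlation, and for any STARC distance better than that of the zero reward. The error scale is nearly optimal, since an error of $\alpha\log m$ allows a polynomial saving.

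## 1 Introduction

Empowerment measures how strongly an agent can influence its future from a given state (Klyubin et al., 2005). It does not refer to a task, which makes it attractive as an intrinsic reward. The usual obstacle is its cost.

Anonymous (2026) removed part of this obstacle for process empowerment, by giving an Alternating Blahut-Arimoto (ABA) iteration of polynomial cost for Markovian dynamics. With early stopping and warm starts, a handful of iterations per state gave useful rewards in Minigrid. Usefulness was measured by mean absolute error, Kendall's $\tau$ and STARC distance.

There remains one optimisation problem per state, and each may involve the whole environment. An ordinary value function, in contrast, is obtained at all states for the price of one. Whether empowerment can be as cheap as an ordinary reward therefore depends on the following question: *can a useful approximation of the whole landscape be computed much faster than state by state?*

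This work answers the question negatively. Firstly, we prove that empowerment has no Bellman-like recursion with short messages, even approximately (Theorem 4). Secondly, we prove a conditional quadratic time bound for all algorithms, which holds even for beating a coin flip on a random state (Theorem 7). It covers all three quality measures above (Corollary 11). Finally, we identify two forms of sharing that do work (Propositions 9 and 10).

## 2 Background and related work

### 2.1 Background

An environment has a finite state set $\mathcal S$, a non-empty action set at each state, and Markovian dynamics $P$. It is given as the list of its $m$ transitions of positive probability. Logarithms are in base 2, and running times count elementary and arithmetic operations.

For horizon $h=T+1$, Proposition 1 of Anonymous (2026) reduces process empowerment (Tiomkin et al., 2025) to
$$\mathcal E_h(s)=\max_\pi I[S_h;S_{h-1},A_{h-1}\mid S_0=s]\in[0,\log m].$$
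The *landscape* is the function $s\mapsto\mathcal E_h(s)$. *Skill empowerment* $\mathcal C_h(s)$ is the largest $I[Z;S_h]$ when $Z$ selects a policy at time 0. *Open-loop empowerment* restricts $Z$ to action sequences. By data processing, both are at most $\mathcal E_h(s)$.

**The hard task.** Fix $\eta\in(0,1)$. An environment with a horizon is *$\eta$-split* if there are numbers $E_+,E_-$ and disjoint pairs of states such that:

- $E_+-E_-\ge(\log m)^{1-\eta}$;
- the pairs cover all but a $1/\sqrt{\log m}$ fraction of the states;
- each pair has a *high* state of empowerment $E_+$ and a *low* state of empowerment $E_-$.

Algorithms are told the pairs and both numbers. An algorithm *beats chance* if, for some constant $\kappa>0$, with probability at least $\kappa$ it names the high state in at least a $\frac12+\kappa$ fraction of the pairs.

**The hypothesis.** An instance of $\mathrm{SatPair}_c$ consists of lists $A,B$ of $n=2^N$ bit strings and a fan-in-two Boolean circuit $f$. The string lengths and circuit size are at most $N^c$, and the depth is at most $\log^cN$. The question is whether $f(a,b)=1$ for some $a\in A$, $b\in B$. Problems of this kind were studied by Abboud et al. (2016) and Chen et al. (2019).

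> **Pair hypothesis.** There is no $\varepsilon>0$ such that $\mathrm{SatPair}_c$ has a randomised $O(n^{2-\varepsilon})$-time algorithm for every $c$.

If this fails, Orthogonal Vectors is truly subquadratic in every polylogarithmic dimension. Taking $A=B=\{0,1\}^N$, satisfiability of all polynomial-size, polylogarithmic-depth circuits in $v$ variables is then also decidable in time $O(2^{(1-\varepsilon/2)v})$.

We do not assume the Exponential Time Hypothesis or its strong form for $k$-SAT, which recent preprints refute (see MIT Hardness Group et al., 2026, and arXiv:2612.34699). The bound reported in the latter, $2^{O(L/\sqrt{\log L})}$ for $L$ clauses of bounded width, gives no improvement when the size is quadratic in the number of variables. Our time bounds are stated as reductions, so they remain valid whatever the status of the hypothesis.

### 2.2 Related work

In deterministic environments, empowerment is the logarithm of the number of states reachable in exactly $h$ steps. The sketches of Cohen (1997) then give the whole landscape to $\epsilon$ bits in time $O(mh\epsilon^{-2}\log m)$. For stochastic environments, one state is a convex MDP (Hazan et al., 2019; Zahavy et al., 2021). Variational and temporal-difference estimators share a model between states (Mohamed & Rezende, 2015; Gregor et al., 2017; Garg et al., 2026). We know of no earlier superlinear lower bound for the process empowerment landscape. The closest result in RL is the fine-grained hardness of maintaining an optimal value while the MDP changes (Papadimitriou & Peng, 2023).

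Proof systems were brought to fine-grained inapproximability by Abboud et al. (2017), Rubinstein (2018) and Chen et al. (2019). Low-degree encodings of pair problems appear in Williams (2016) and give average-case hardness in Ball et al. (2017). We use sum-check (Lund et al., 1992), degree reduction (Shen, 1992), and the merging of claims along a line (Goldwasser et al., 2015).

The vectors in Lemma 1 follow Frankl & Wilson (1981) and Grolmusz (2000). Identity (1) is the mechanism behind the private retrieval and disclosure protocols of Dvir & Gopi (2016), Liu et al. (2017) and Alon et al. (2024). Cut arguments like that of Theorem 4 are standard in distributed computing.

The two main new steps are turning (1) into an exact formula for empowerment, and verifying a sum of $n$ terms with an environment of only $n^{1+o(1)}$ states.

## 3 Limits of sharing empowerment computations

The lower bounds rest on one construction. Many start states lead into a common game. Each start state offers its own set of *keys*, and this set decides which endings of the game preserve the agent's choice of key. Each start state thereby imposes its own reward function on the game, although all of them together use only $m^{o(1)}$ keys.

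### 3.1 Encoding rewards as empowerment

A *table* is a vector $x\in\{0,1\}^d$, with $d\ge4$.

**Lemma 1 (Keys).** *There are $\lambda\le2^{O(\sqrt{\log d}\log\log d)}$ and explicit maps $y_1,\dots,y_d$ on $\mathcal K=\mathbb F_2^\lambda\times\mathbb F_3^\lambda$ with the following property. Every table $x$ has an explicit set $\mathcal K_x\subset\mathcal K$ of size $2^\lambda$ on which $y_i$ is one-to-one if $x_i=1$, and exactly two-to-one if $x_i=0$.*

*Proof.* Let $t=\lceil\sqrt{1+\log d}\rceil$, and let $t_2,t_3$ be the least powers of 2 and 3 that are at least $t$. Put $w=t_2t_3-1$, so $\log d\le w<6t^2$. Choose distinct $w$-subsets $U_1,\dots,U_d$ of $\{1,\dots,2w\}$.

Let $u_i$ be the indicator vector, over $\mathbb F_2$, of the $(t_2-1)$-subsets of $U_i$. Let $v_i$ be that, over $\mathbb F_3$, of its $(t_3-1)$-subsets. Pad both to length $\lambda=(2w)^{3t}$. Then
$$\langle u_i,u_j\rangle=\binom{|U_i\cap U_j|}{t_2-1}\bmod2,\qquad\langle v_i,v_j\rangle=\binom{|U_i\cap U_j|}{t_3-1}\bmod3.$$
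By Lucas's theorem, the first is 1 if $t_2$ divides $|U_i\cap U_j|+1$, and 0 otherwise. The same holds for the second with $t_3$. Both are 1 when $i=j$. When $i\ne j$ we have $1\le|U_i\cap U_j|+1<t_2t_3$, so at least one is 0.

Define
$$F_x(r)=\sum_jx_j(-1)^{\langle r,u_j\rangle}v_j,\qquad\mathcal K_x=\{(r,F_x(r)):r\in\mathbb F_2^\lambda\},$$
$$y_i(r,c)=\big(\{r,r+u_i\},\langle v_i,c\rangle\big).$$
On $\mathcal K_x$, the key at $r$ can collide only with the key at $r+u_i\ne r$. Moreover,
$$\langle v_i,F_x(r)-F_x(r+u_i)\rangle=\sum_jx_j(-1)^{\langle r,u_j\rangle}\big(1-(-1)^{\langle u_i,u_j\rangle}\big)\langle v_i,v_j\rangle=\pm2x_i.\tag{1}$$
The two keys therefore collide exactly when $x_i=0$. □

A *game* $G$ is a finite acyclic environment with a root, whose plays end at an *entry* $J\in\{1,\dots,d\}$. Its size $|G|$ counts transitions and entries, and its depth is the length of its longest play. Its value on a table is $\mathrm{val}(G,x)=\max\Pr[x_J=1]$, where the maximum is over randomised strategies.

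Given a list $X$ of tables and an integer $g\ge1$, build an environment $M(G,X,g)$ as follows.

- There is one copy of $G$ for each $k\in\mathcal K^g$.
- Entry $i$ of copy $k$ is the absorbing state $(i,y_i(k))$, with $y_i$ applied coordinatewise. These states are shared between copies.
- Each $x\in X$ has a *source* state $s_x$. It has one action for each $k\in\mathcal K_x^g$, leading to the root of copy $k$.

Its size is at most $(|G|+|X|)6^{g\lambda}$. Put $\Lambda=g(\lambda-1)$.

**Proposition 2 (Empowerment of a source).** *For $h\ge\mathrm{depth}(G)+1$,*
$$\Lambda+g\,\mathrm{val}(G,x)\le\mathcal C_h(s_x)\le\mathcal E_h(s_x)\le\Lambda+g\,\mathrm{val}(G,x)+\log d.\tag{2}$$
*For $h\ge\mathrm{depth}(G)+2$, with the maximum taken over strategies in $G$,*
$$\mathcal E_h(s_x)=\Lambda+\max\big\{H(J)+g\Pr[x_J=1]\big\}.\tag{3}$$

*Proof.* If $K$ is the chosen key, then $S_h=(J,y_J(K))$. By Lemma 1, $y_i(\mathcal K_x^g)$ has $2^{\Lambda+gx_i}$ elements. Every policy thus satisfies
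$$H(S_h)\le H(J)+\Lambda+g\Pr[x_J=1].$$
Its law of $J$ is a mixture, over keys, of laws attainable in $G$, and so is attainable in $G$. This proves both upper bounds.

Now draw $K$ uniformly and play any strategy independently of $K$. Given $J$, the value $y_J(K)$ is uniform on its range, so the inequality is an equality. Also $I[K;S_h]=H(S_h)-H(J)$, which proves the lower bound in (2). For $h\ge\mathrm{depth}(G)+2$ we have $S_{h-1}=S_h$, so the objective of $\mathcal E_h$ is $H(S_h)$. This proves (3). □

Process empowerment can count environmental noise as influence. By (2), the large gaps below come from actual control.

We next force the sources to have exactly two values. Let the entries be $(Z\times\mathbb F_q)\cup\{\bot\}$ for a finite set $Z$. A *graph table* is the indicator of the graph of a function $Z\to\mathbb F_q$, with $x_\bot=0$. A game *accepts* it if some strategy ends at a uniformly random 1-entry. The game *rejects* it if its value is at most $1/2$.

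Let $G^+$ be $G$ with two more actions at the root. The first ends at a uniform entry. The second tosses a fair coin. On heads it ends at a uniform entry. On tails a uniform $z\in Z$ is drawn and the agent picks any entry $(z,v)$.

**Lemma 3 (Two values).** *Let $g\ge2+\log d$ and $h\ge\mathrm{depth}(G^+)+2$. In $M(G^+,X,g)$, the sources of graph tables accepted by $G$ have a common empowerment $E_+$. Those of rejected tables have a common empowerment $E_-$. Both numbers are explicit, and*
$$E_+\ge\Lambda+g,\qquad E_-\le\Lambda+\tfrac34g+\log d.$$

*Proof.* A graph table has $d_1=|Z|$ ones and $d_0=d-d_1\ge d_1$ zeros. If $\Pr[x_J=1]=\theta$, the expression maximised in (3) is at most
$$\Phi(\theta)=H_2(\theta)+\theta(g+\log d_1)+(1-\theta)\log d_0,$$
where $H_2$ is binary entropy. Equality holds for *flat* strategies, meaning those that are uniform among the ones and among the zeros. The function $\Phi$ is concave, with its maximum at $\theta_+=2^gd_1/(2^gd_1+d_0)\ge4/5$.

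For an accepted table, mixing the accepting strategy with the first new action gives a flat strategy with $\theta=\theta_+$. So $E_+=\Lambda+\Phi(\theta_+)\ge\Lambda+\Phi(1)$.

For a rejected table, the largest attainable $\theta$ is $\theta_-=(1+d_1/d)/2\le3/4$. The second new action attains it with a flat strategy. So $E_-=\Lambda+\Phi(\theta_-)$. □

**Parameters.** In all applications $N\to\infty$, $\log m=O(N)$ and $\log d=O(\log N\log\log N)$. We set $g=\lceil N^{1-\eta/2}\rceil$. Then $\lambda=N^{o(1)}$, and for large $N$,
$$6^{g\lambda}=2^{o(N)},\qquad g/4-\log d\ge(\log m)^{1-\eta}.\tag{4}$$

### 3.2 No Bellman recursion with short messages

In a *sweep algorithm*, each state is a processor that knows its outgoing transitions and its predecessors. Processors have unlimited computation and memory, and share random bits. In one sweep, each sends a $\beta$-bit message to each predecessor and successor. Each also contributes a $\beta$-bit integer to a sum that is announced to all. At the end, a guess is formed from the outputs of the paired states.

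This model contains value iteration, Cohen's sketches, and ABA with any warm start from locally stored policies. One ABA iteration takes $O(h)$ sweeps.

**Theorem 4 (Unconditional sweep bound).** *For every $\eta\in(0,1)$ and every $h\ge4$, a sweep algorithm that beats chance on all $\eta$-split environments of horizon $h$ needs $m^{1-o(1)}/\beta$ sweeps.*

*Proof.* Let $q\in[2N,4N]$ be prime. For $u\in\{0,1\}^{N+1}$, let $\hat u$ be the polynomial over $\mathbb F_q$ with coefficient vector $u$. Let $X$ consist of the graph tables of these polynomials.

Draw a uniformly random function $\varphi:\{0,1\}^N\to\{0,1\}$. The root of $G$ has one action, which leads to a second state. There the agent picks a string $u'=(b,\varphi(b))$, and the game ends at $(z,\hat u'(z))$ for a uniform $z\in\mathbb F_q$. Distinct polynomials agree on at most $N\le q/2$ points. So $G$ accepts $u=(a,e)$ if $\varphi(a)=e$, and rejects it otherwise.

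Pair the sources $(a,0)$ and $(a,1)$. There are only $2^{o(N)}$ other states. By Lemma 3 and (4), $M(G^+,X,g)$ is $\eta$-split for $h\ge4$, and $m=2^{N+o(N)}$.

The initial data of the sources and roots do not depend on $\varphi$. Only $O(d)6^{g\lambda}=2^{o(N)}$ transitions join them to the other states. In $R$ sweeps they receive at most $L=R\beta2^{o(N)}$ bits from those states, including contributions to the sums.

For fixed random bits there are therefore at most $2^L$ possible guesses of $\varphi$. By Hoeffding's inequality, each agrees with $\varphi$ on a $\frac12+\kappa$ fraction of the inputs with probability at most $\exp(-2\kappa^22^N)$. Success with probability $\kappa$ forces $L=\Omega(2^N)$. □

At a high state, the skills that attain $\Lambda+g$ in (2) are action sequences. The same environments thus separate high from low states for skill and open-loop empowerment as well.

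### 3.3 A quadratic time bound for arbitrary algorithms

The reduction has three steps. A small game verifies a sum over $B$, but catches lies only rarely. Repetition then amplifies it while reusing its states. Finally, the sources are arranged to spell out an error-correcting encoding of the answer.

Fix $c$ and an instance of $\mathrm{SatPair}_c$. Hidden constants may depend on $c$. Write $f$ with NAND gates, in depth $\Delta=\mathrm{polylog}\,N$. Let $p$ be a prime with $N\le p\le2^{\mathrm{polylog}\,N}$. Replacing each gate by $1-xy$ makes $f$ a polynomial over $\mathbb F_p$ of degree at most $2^\Delta$.

Put $\sigma=\lceil\frac12\log N\rceil$, $\nu=\lceil N/\sigma\rceil$ and $\mathbb H=\{1,\dots,2^\sigma\}\subset\mathbb F_p$. Repeat elements of $B$ until it is indexed by $\mathbb H^\nu$. For a vector $\alpha$ over $\mathbb F_p$, define
$$S(\alpha)=\sum_{b\in B}f(\alpha,b).$$
Identify field elements with strings of $\ell=\lceil\log p\rceil$ bits. For $\xi\in\{0,1\}^\ell$ and $e\in\{0,1\}$, let the table $u(\alpha,\xi,e)$ list the bits of $(\alpha,\xi,e)$, their negations, and the constants 0 and 1. Pad it to length $2^r$, with $r=O(\log N)$.

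**Lemma 5 (A weak game for sums).** *In time $2^{N+o(N)}$ one can build a game of depth $\mathrm{poly}(N)$ whose value on $u(\alpha,\xi,e)$ is 1 if $\langle\xi,S(\alpha)\rangle\equiv e\pmod2$. Otherwise its value is at most $1-\delta$, where $\delta=2^{-O(N/\log^2N)}$.*

*Proof.* For each gate $\gamma$, let $W_\gamma$ be the polynomial in $\nu$ variables, of individual degrees below $|\mathbb H|$, that interpolates the values of $\gamma$ on the inputs $(\alpha,b)$, $b\in B$. Let $C=\{1,\dots,2|\mathbb H|(\Delta+1)\lceil\log N\rceil\}\subset\mathbb F_p$. The game stores one point $z\in C^\nu$ and one claimed value $v$.

*A pass.* Suppose the current claim is
$$\sum_{b\in\mathbb H^\nu}\ \prod_{i}\omega(b_i,z_i)\,Q(b)=v,$$
where $\omega$ is a known weight function and $Q$ has individual degrees below $2|\mathbb H|$. Define
$$Q_j(z)=\sum_{b_{j+1},\dots,b_\nu\in\mathbb H}\ \prod_{i>j}\omega(b_i,z_i)\,Q(z_1,\dots,z_j,b_{j+1},\dots,b_\nu).$$
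Round $j$ starts from the claim $Q_{j-1}(z)=v$. The agent names a polynomial $\mu$ of degree below $2|\mathbb H|$ with $\sum_{b\in\mathbb H}\omega(b,z_j)\mu(b)=v$. Chance overwrites $z_j$ by a uniform element of $C$. The new claim is $Q_j(z)=\mu(z_j)$.

If the old claim is true, the agent can name the restriction of $Q_j$ to its $j$th variable, and the new claim is true. If it is false, $\mu$ differs from that restriction. The new claim is then false with probability at least $1-2|\mathbb H|/|C|$. After $\nu$ rounds the claim has the form $Q(z)=v$.

*The game.* To *spot-check* a claim about at most $\ell+1$ input bits, pick one of them uniformly and end at the entry that equals 1 exactly when this bit is as claimed.

1. The agent names $(v,\xi',e')$ with $\langle\xi',v\rangle\equiv e'$. With probability $1/2$, spot-check $(\xi,e)=(\xi',e')$.
2. Otherwise run a pass on the claim $S(\alpha)=v$, with $\omega=1$, $Q=W_{\mathrm{output}}$ and any initial $z$.
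3. Given a claim $W_\gamma(z)=v$ at a gate with inputs $\gamma',\gamma''$, run a pass with $Q=1-W_{\gamma'}W_{\gamma''}$. Here $\omega(b,\cdot)$ is the Lagrange basis polynomial of $b$ in $\mathbb H$. The agent then names values for $W_{\gamma'}(z)$ and $W_{\gamma''}(z)$ consistent with the resulting claim. A fair coin keeps one of them. Repeat until an input gate is reached.
4. If that gate reads $\alpha_j$, spot-check $\alpha_j=v$. If it reads a bit of $b$, then $W_\gamma$ does not depend on $\alpha$. End at the constant 1 if the claim is true, and at the constant 0 otherwise.

Legal moves always exist, since $\sum_b\omega(b,z_j)\ne0$. If $\langle\xi,S(\alpha)\rangle\equiv e$, honest play always wins. Otherwise one of the two claims in steps 1 and 2 is false. The play then ends at a zero with probability at least
$$\frac{2^{-\Delta}}{2(\ell+1)}\Big(1-\frac{2|\mathbb H|}{|C|}\Big)^{(\Delta+1)\nu}\ge\frac{2^{-\Delta}\,4^{-\nu/\log N}}{2(\ell+1)}=2^{-O(N/\log^2N)}.$$

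*Size.* Since $\log|C|=\sigma+O(\log\log N)$, there are $|C|^\nu=2^{N+o(N)}$ points $z$. The gate, round, claimed values and messages contribute a factor $\mathrm{poly}(N)\,p^{O(|\mathbb H|)}=2^{o(N)}$. The polynomials needed in step 4 are tabulated on $C^\nu$ in time $2^{N+o(N)}$, by interpolating one variable at a time. □

The usual sum-check analysis needs $|C|\ge\nu|\mathbb H|$ for constant soundness, which would make the game polynomially larger. The next lemma avoids this by lengthening the horizon.

**Lemma 6 (Amplification with little memory).** *Let $G$ be a game on $2^r$ entries, with $r\ge2$, and let $0<\delta\le1/2$. There are an explicit encoding of tables $u$ as graph tables $x(u)$ of length $r^{O(r)}$, and an explicit game $G'$, such that:*

- *$G'$ accepts $x(u)$ if $\mathrm{val}(G,u)=1$, and rejects it if $\mathrm{val}(G,u)\le1-\delta$;*
- *$G'$ has size $|G|(r/\delta)^{O(r)}$ and depth $O(\mathrm{depth}(G)/\delta+r)$.*

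*Proof.* Let $q\in[16r,32r)$ be a power of 2 and let $R=\lceil3/\delta\rceil$. Let $\mathbb K$ be the smallest extension of $\mathbb F_q$ with at least $8rR$ elements. Index $u$ by $\{0,1\}^r$, and let $\hat u=\sum_ju_j\chi_j$ be its multilinear extension. Let $x(u)$ be the graph table of $\hat u$ on $Z=\mathbb F_q^r$.

The game $G'$ plays $G$ a total of $R$ times. A play that ends at $j$ yields the claim $\hat u(j)=1$. Between plays, the game keeps only a counter and one running claim $\hat u(z)=v$ over $\mathbb K$. This is initially the claim of the first play.

To merge a new claim, the agent names a polynomial $\mu$ of degree at most $r$ with $\mu(0)=v$ and $\mu(1)=1$. Chance draws $t\in\mathbb K$, and the running claim becomes $\hat u(z+t(j-z))=\mu(t)$. If either old claim is false, the new one is true with probability at most $r/|\mathbb K|$.

After the last play, chance draws a uniform $\mathbb F_q$-linear map $\psi:\mathbb K\to\mathbb F_q$. The claim becomes $\sum_jc_ju_j=\psi(v)$, where $c_j=\psi(\chi_j(z))$.

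Now run ordinary sum-check over $\mathbb F_q$ on $\hat c\,\hat u$. This is a pass as in Lemma 5, with $\mathbb H=\{0,1\}$, $\omega=1$, quadratic messages and challenges from $\mathbb F_q$. It ends with a claim $\hat c(z')\hat u(z')=v'$ at a uniform $z'\in Z$. The agent names $v''\in\mathbb F_q$. The game ends at $(z',v'')$ if $\hat c(z')v''=v'$, and at $\bot$ otherwise.

If $\mathrm{val}(G,u)=1$, honest play ends at $(z',\hat u(z'))$, which is a uniform 1-entry. Suppose instead that $\mathrm{val}(G,u)\le1-\delta$. To end at a 1-entry, either all $R$ plays must yield true claims, or some false claim must turn true. This has probability at most
$$(1-\delta)^R+\frac{Rr}{|\mathbb K|}+\frac1q+\frac{2r}q\le\frac1{16}+\frac18+\frac1{16}+\frac18<\frac12.$$
Besides a state of $G$ and the counter, states and actions hold only $O(r)$ elements of $\mathbb K$. This gives the size bound. □

The last step uses the following published result.

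> **Polynomial reconstruction** (Sudan, Trevisan & Vadhan, 2001). There is a constant $c_0$ with the following property. Given $D$, $\zeta>c_0\sqrt{D/p}$ and oracle access to $\tilde F:\mathbb F_p^k\to\mathbb F_p$, a randomised algorithm outputs $O(1/\zeta)$ randomised oracle programs. With probability at least $1/2$, every polynomial of total degree at most $D$ that agrees with $\tilde F$ on at least a $\zeta$ fraction of the points is computed, at every point, by one of them. The algorithm and the programs run in time $\mathrm{poly}(k,D,1/\zeta,\log p)$.

**Theorem 7 (Beating chance takes quadratic time).** *Fix $\eta,\varepsilon\in(0,1)$. Suppose a randomised algorithm beats chance on all $\eta$-split environments in time $m^{2-\varepsilon}h^{O(1)}$. Then, for every $c$, $\mathrm{SatPair}_c$ can be solved in randomised time $n^{2-\varepsilon+o(1)}$. In particular, the pair hypothesis is false.*

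*Proof.* We first encode the instance and then decode the algorithm's guess.

*Encoding.* Let $\sigma'=(\Delta+\lceil\log N\rceil)^2$ and $\nu'=\lceil N/\sigma'\rceil$. Choose $p$ uniformly among the primes in $[p_0,2p_0]$, where $p_0=N^22^{\sigma'+\Delta}$. Index $A$, with repetitions, by the grid $\{1,\dots,2^{\sigma'}\}^{\nu'}$. Let $\alpha(w)$ interpolate the strings of $A$ coordinatewise, with individual degrees below $2^{\sigma'}$.

Put $F(w)=S(\alpha(w))$ for $w\in\mathbb F_p^{\nu'}$. Its total degree is at most $\nu'2^{\sigma'+\Delta}\le p/N$. Since $\log p=(1+o(1))\sigma'$, its domain has $2^{N+o(N)}$ points. We tabulate $\alpha$ in time $2^{N+o(N)}$, one variable at a time.

At a grid point, $F$ counts modulo $p$ the satisfying partners of the corresponding $a\in A$. A non-zero count has at most $2N$ prime factors, while $[p_0,2p_0]$ contains $N^{\omega(1)}$ primes. So on a yes-instance, with probability $1-o(1)$, $F$ is non-zero somewhere on the grid.

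Apply Lemma 6 to the game of Lemma 5. Since $r\log(r/\delta)=O(N/\log N)$, the game $G'$ has size $2^{N+o(N)}$ and depth $2^{o(N)}$. Its tables have $\log d=O(\log N\log\log N)$.

Let $X$ list the tables $x(u(\alpha(w),\xi,e))$ for all $w,\xi,e$, and pair $e=0$ with $e=1$. Repeat this list $2^{o(N)}$ times, so that the sources outnumber by a factor $N$ all transitions that do not start at a source. By Lemma 3 and (4), $M((G')^+,X,g)$ is $\eta$-split with $m=n^{1+o(1)}$ and $h=n^{o(1)}$. It is built in time $n^{1+o(1)}$. The high state of the pair $(w,\xi)$ is the one with $e\equiv\langle\xi,F(w)\rangle$.

*Decoding.* Run the algorithm, and suppose it is right on at least a $\frac12+\kappa$ fraction of the pairs. Pick one repetition of the list uniformly, and let $e_w(\xi)$ be the guesses on it. For $v\in\{0,1\}^\ell$, compute
$$\phi_w(v)=\mathbb E_\xi(-1)^{e_w(\xi)+\langle\xi,v\rangle}.$$
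By Parseval's identity, $\sum_v\phi_w(v)^2=1$. Draw $\tilde F(w)=v$ with probability $\phi_w(v)^2$, reading strings outside $\mathbb F_p$ as 0.

Averaged over $w$ and the repetition, $\phi_w(F(w))$ is at least $2\kappa$. By Jensen's inequality, the expected agreement between $\tilde F$ and $F$ is at least $4\kappa^2$. The agreement is therefore at least $\zeta=2\kappa^2$ with probability at least $\zeta$.

Polynomial reconstruction applies because $\deg F/p\le1/N$. Evaluate each of the $O(1)$ resulting programs on the whole grid, using $O(N)$ runs per point and majority votes. For each program, take one grid point with a non-zero output, if there is one. Test the corresponding $a$ against all of $B$, and answer yes if a satisfying pair is found.

This never errs on a no-instance, and it succeeds with constant probability on a yes-instance. Decoding takes time $n^{1+o(1)}$. A constant number of independent trials gives bounded error in total time $n^{2-\varepsilon+o(1)}$. □

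If accuracy is required at every state, horizon 2 already suffices, under a stronger hypothesis.

**Proposition 8 (Horizon two).** *Fix $h\ge2$ and $\eta,\varepsilon\in(0,1)$. Suppose process, skill or open-loop empowerment can be computed at all states to within $(\log m)^{1-\eta}$ bits in time $O(m^{2-\varepsilon})$. Then, for every $c$, Orthogonal Vectors in dimension $c\log n$ can be solved in time $O(n^{2-\varepsilon/2})$.*

*Proof.* Let $N=\log n$. For each constant $t\ge2$, Theorem 3.1 of Rubinstein (2018) gives an efficient protocol for orthogonality of $a,b\in\{0,1\}^{cN}$. The holder of $b$ receives $O(cN\log t/t)$ bits of advice. Then $O(\log N)$ public coins are tossed, and the holder of $a$ sends $O(t\log t)$ bits. Orthogonal pairs are always accepted for some advice. Other pairs are accepted with probability at most $1/2$ for all advice.

Let an entry be a coin outcome together with a set of messages, so $d=\mathrm{poly}(N)$. The table of $a$ is 1 where its message lies in the set. In a game of depth 1, the agent picks $b$ and the advice, and chance tosses the coins. The play ends at those coins and the set of accepted messages.

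The value is 1 if $a$ has an orthogonal partner, and at most $1/2$ otherwise. No decision follows the coin toss, so (2) also holds for open-loop empowerment. Its two cases differ by at least $g/2-\log d$, which exceeds twice the error. Finally $m\le n^{1+O(c\log t/t)+o(1)}$, and we take $t$ large. □

### 3.4 What can be shared

For a distribution $q$ on states, define
$$V_h^{q,\pi}(s)=\mathbb E_\pi\big[D_{\mathrm{KL}}(P(\cdot\mid S_{h-1},A_{h-1})\,\|\,q)\mid S_0=s\big],\qquad V^q_h=\max_\pi V^{q,\pi}_h.$$
These are ordinary value functions, computable at all states in time $O(mh)$. For a start distribution $\rho$, let $I_\rho(\pi)=I[S_h;S_{h-1},A_{h-1}]$, and let $p^\pi_\rho$ be the law of $S_h$. Expanding the logarithm gives
$$\mathbb E_\rho V_h^{q,\pi}=I_\rho(\pi)+D_{\mathrm{KL}}(p_\rho^\pi\,\|\,q).\tag{5}$$
In particular $V_h^q\ge\mathcal E_h$.

An *$\epsilon$-solve* at $\rho$ returns $\pi$ and $q$ with $\mathbb E_\rho V^q_h\le I_\rho(\pi)+\epsilon$. For $\epsilon\le1$ it costs $O(mh^2\epsilon^{-1}\log m)$ (Appendix A). One solve per state thus matches the exponent 2 of Theorem 7.

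**Proposition 9 (Trading bits for time).** *For every integer $K\ge1$, the landscape can be computed to within $\frac12\log K+3$ bits at the cost of $O(\lceil|\mathcal S|/K\rceil\log2K)$ 1-solves.*

*Proof.* Split the states into groups of size at most $K$. Run a 1-solve with $\rho$ uniform on a group, and put $q'=(q+p_\rho^\pi)/2$. Then $V^{q'}_h\le V_h^q+1$, so (5) gives $\mathbb E_\rho[V_h^{q'}-V_h^{q',\pi}]\le2$.

This computable difference is at most 4 on at least half of the group. Since $p_s^\pi\le2Kq'$, applying (5) at such a state $s$ gives
$$V_h^{q'}(s)-5-\log K\le\mathcal E_h(s)\le V_h^{q'}(s).$$
Output the midpoint, remove these states, and repeat on the rest of the group. □

For $0<\alpha\le1/2$, an error of $\alpha\log m+O(1)$ is thus attainable in time $\tilde O(m^{2-2\alpha}h^2)$. The gap $(\log m)^{1-\eta}$ in Theorem 7 cannot be raised to a constant fraction of $\log m$.

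**Proposition 10 (Reuse up to a fixed deadline).** *Let an agent follow any policy, and let $K$ divide $h$. At each time $t_j=jh/K<h$, run an $\epsilon$-solve at the current state with horizon $h-t_j$. Until the next solve, report $V^q_{h-t}(S_t)$. Every report is an upper bound on $\mathcal E_{h-t}(S_t)$, and the expected error, averaged over $0\le t<h$, is at most $\epsilon+(\log|\mathcal S|)/K$.*

*Proof.* For $i\ge2$ and every action $a$, Bellman's inequality gives $V^q_i(s)\ge\mathbb E[V^q_{i-1}(S')\mid s,a]$. Solves exist for every accuracy, so $\mathcal E_i=\inf_qV_i^q$ and the same inequality holds for $\mathcal E$. Hence $e_t=\mathbb E\,\mathcal E_{h-t}(S_t)$ is non-increasing, where we set $e_h=0$.

For $t_j\le t<t_{j+1}$, the expected report is at most $e_{t_j}+\epsilon$. The expected error is therefore at most $\epsilon+e_{t_j}-e_{t_{j+1}}$. These differences telescope to $e_0\le\log|\mathcal S|$. □

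## 4 Consequences for approximation quality

We now turn to the quality measures used by Anonymous (2026). For STARC (Skalse et al., 2024), the reward is the empowerment of the next state. We canonicalise a reward by its advantage function under the uniform policy, with a fixed discount, and use Euclidean norms over state-action pairs. The zero reward is then at distance exactly 1 from every non-trivial reward.

**Corollary 11.** *Assume the pair hypothesis, and fix $\varepsilon,\eta,\kappa\in(0,1)$. For each property below, no algorithm running in time $m^{2-\varepsilon}h^{O(1)}$ returns, on every environment and with probability $2/3$, a landscape $\tilde{\mathcal E}$ with that property:*

*(a) mean absolute error at most $(\log m)^{1-\eta}$;*

*(b) Kendall's $\tau_b$ at least $\kappa$, whenever the true landscape is not constant;*

*(c) STARC distance below 1, whenever the true reward is not trivial.*

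*Proof.* We use the environments of Theorem 7. Let $\chi=1$ on high sources and $\chi=-1$ on low ones. It suffices to compute scores $r(s)\in[-1,1]$ such that the mean of $\chi r$ over the sources is at least a positive constant. Given such scores, pick a random member $s$ of each pair, and name it with probability $(1+r(s))/2$ and its partner otherwise. The expected accuracy is $\frac12+\frac12\mathbb E[\chi r]$, so this beats chance.

(a) Use $\eta/2$-split environments, and let $r$ be the sign of $\tilde{\mathcal E}-(E_++E_-)/2$. By Markov's inequality, $r\ne\chi$ on an $o(1)$ fraction of the sources.

(b) Let $t(s,s')=\mathrm{sgn}(\mathcal E_h(s)-\mathcal E_h(s'))$, and define $\tilde t$ likewise. Averaging over pairs of states, $\tau_b=\mathbb E[t\tilde t]/\sqrt{\mathbb Et^2\,\mathbb E\tilde t^2}$. Since $\mathbb E\tilde t^2\ge\mathbb E[t\tilde t]$, we get
$$\mathbb E[t\tilde t]\ge\kappa^2\,\mathbb Et^2=\kappa^2/2-o(1).$$
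Let $r(s)$ be the mean of $\tilde t(s,s')$ over sources $s'$, computed by sorting. On sources $t(s,s')=(\chi(s)-\chi(s'))/2$, so $\mathbb E[\chi r]=\mathbb E[t\tilde t]+o(1)$.

(c) For each pair add a *fork* state, whose two actions lead to the two members. All copies of the game are isomorphic. So all sources have the same value under the uniform policy, and their actions have advantage 0. The fork action leading to $s$ has advantage $\chi(s)(E_+-E_-)/2$. The remaining advantages are $O(\log d)$, and there are fewer of them than forks. They contribute an $o(1)$ fraction of the norm.

The environment is acyclic apart from absorbing states, so the advantage function of $\tilde{\mathcal E}$ takes linear time to compute. Distance below 1 means that its cosine with the true advantage function exceeds $1/2$. Normalise it, multiply by the square root of the number of sources, and let $r'(s)$ be its value on the fork action leading to $s$. Then $\mathbb E\,r'^2\le1$ and $\mathbb E[\chi r']\ge1/3$. Put $r=r'/6$ where $|r'|\le6$, and $r=0$ elsewhere. This gives $\mathbb E[\chi r]\ge(\frac13-\frac16)/6$. □

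Parts (a) and (b) use only the estimates at the sources. By Theorem 4, achieving either one also takes $m^{1-o(1)}/\beta$ sweeps, unconditionally.

## 5 Discussion

These results do not conflict with the Minigrid experiments of Anonymous (2026). Early stopping and warm starts reduce the number of iterations per state. Our bounds concern the remaining factor, the number of states, which cannot be removed in general. Theorem 7 also applies to a learned estimator, counting its training and evaluation time. A subquadratic guarantee must therefore use structure such as determinism or small reachable sets.

There are several limitations. The time bounds are conditional, and the unconditional bound concerns a restricted model. The hard environments are artificial, have large action sets, and are hard only asymptotically. Theorem 7 uses horizon $m^{o(1)}$, while the constant-horizon time bound of Proposition 8 concerns the worst state. The gaps are additive, so they do not exclude a fast constant-factor approximation, although such an approximation need not order the states correctly. Finally, Proposition 10 needs a fixed deadline and does not cover a receding horizon.

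## 6 Conclusion

This paper studied whether empowerment can be computed at all states for much less than the cost of treating them separately. The contributions are as follows:

- Message passing needs $m^{1-o(1)}$ sweeps to estimate empowerment better than chance, already at horizon 4.
- Under the pair hypothesis, every algorithm needs $m^{2-o(1)}$ time. This matches the state-by-state upper bound for horizons $m^{o(1)}$.
- The time bound holds for mean absolute error, Kendall's $\tau$ and STARC distance.
- Sharing does work for errors of order $\log m$, and along a trajectory with a fixed deadline.

## A Computation of one solve

This is the classical Blahut-Arimoto argument applied to trajectories, equivalently mirror descent for a convex MDP (see Moreno et al., 2024). It is included for completeness.

Start from the uniform policy $\pi_0$. Given $\pi_j$, let $q_j=p_\rho^{\pi_j}$. On the states reachable at each time, compute backwards
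$$Q_{h-1}(s,a)=D_{\mathrm{KL}}(P(\cdot\mid s,a)\,\|\,q_j),\qquad U_t(s)=\log\sum_a\pi_j(a\mid s,t)\,2^{Q_t(s,a)},$$
$$Q_{t-1}(s,a)=\mathbb E[U_t(S')\mid s,a].$$
Set $\pi_{j+1}(a\mid s,t)=\pi_j(a\mid s,t)\,2^{Q_t(s,a)-U_t(s)}$. One iteration costs $O(mh)$.

Write $\mathrm{KL}$ for the divergence between trajectory laws. Telescoping over $t$ shows that, for every policy $\pi$,
$$\mathrm{KL}(\pi\|\pi_j)-\mathrm{KL}(\pi\|\pi_{j+1})=\mathbb E_\rho V_h^{q_j,\pi}-\mathbb E_\rho U_0.\tag{6}$$
Taking $\pi=\pi_{j+1}$, identity (5) and data processing give
$$\mathbb E_\rho U_0=I_\rho(\pi_{j+1})+D_{\mathrm{KL}}(q_{j+1}\|q_j)-\mathrm{KL}(\pi_{j+1}\|\pi_j)\le I_\rho(\pi_{j+1}).$$
Let $\bar q$ be the mean of $q_0,\dots,q_{R-1}$. Average (6) over $j<R$, using convexity in $q$ and $\mathrm{KL}(\pi\|\pi_0)\le h\log m$. Choosing $\pi$ optimal for $V_h^{\bar q}$ yields
$$\mathbb E_\rho V_h^{\bar q}\le\max_{j\le R}I_\rho(\pi_j)+\frac{h\log m}R.$$
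With $R=\lceil h\epsilon^{-1}\log m\rceil$, the best iterate and $\bar q$ form an $\epsilon$-solve. □
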